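# Inference on Surrogate Resilience without a Gaussian Process Model: Sharp Study-Size Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

When a trial measures only a surrogate marker, the treatment may improve the marker and yet harm the primary outcome. Hsiao and Parast (2026) estimate the probability of such harm, the resilience probability, from $K$ completed studies. They prove asymptotic normality when the study-specific conditional mean functions follow a parametric Gaussian process with normal errors. In this paper, we remove that model and determine the number $n$ of patients per arm that the completed studies then need. Suppose the surrogate distributions overlap and the new study has at least of order $K$ patients. If the treatment effect is normal across studies, two patients per arm suffice. If its distribution function is only Hölder smooth of order $\alpha>1$, a centered normal limit at rate $\sqrt K$ is attainable if and only if $n\log K/K^{1/\alpha}\to\infty$. If it is analytic, the threshold is an explicit constant times $(\log K)^2/\log\log K$. Above these last two thresholds, the completed studies contribute the same asymptotic variance as if their effects were observed exactly. The errors need only bounded variance, and their unknown law may change with the study and the surrogate value.

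**Keywords:** clinical trial, deconvolution, meta-analysis, minimax rate, surrogate paradox, treatment effect

## 1 Introduction

Surrogate markers allow a treatment to be evaluated before, or without, observing the outcome that matters to patients. The danger is the surrogate paradox, in which the marker improves while the outcome worsens (Chen et al., 2007; VanderWeele, 2013). Since the paradox cannot be seen in a trial that records the marker alone, its risk has to be judged from earlier trials.

Elliott et al. (2015) quantified this risk using normal trial-level random effects. Hsiao et al. (2025) introduced the resilience probability, which lets the conditional mean of the outcome given the surrogate deviate at random from that of one earlier study. Hsiao and Parast (2026) learn the law of these deviations from $K$ studies of bounded size. Their Theorem 1 gives asymptotic normality under a Gaussian process with a fixed finite basis for the mean, a parametric kernel, normal errors and independent arms. Likelihood theory for their kernel has since been developed under dense sampling (Qaqish et al., 2026), again within the parametric Gaussian model. That model matters. Hsiao and Parast name it as their first limitation, and in two of their simulation settings coverage drops to zero when the mean is wrongly taken to be linear.

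We therefore ask: *can the resilience probability be estimated with a centered normal limit at the usual rate when no model is given for the random functions, and how large must the completed studies be?* We construct estimators that achieve this and prove matching impossibility results.

The closest work outside the surrogate literature concerns the distribution of effects observed with noise. Dattner et al. (2011) treat a known error law, and Delaigle (2008) studies deconvolution with shrinking error variance. Jochmans and Weidner (2024) remove the leading bias from the empirical distribution of noisy estimates. For binomial data, Tian et al. (2017) and Vinayak et al. (2019) obtain optimal Wasserstein rates, and the scale $(n\log K)^{-1/2}$ already appears in the latter paper. Our setting has unknown errors that may depend arbitrarily on the effect, and effects that must be transported between unknown surrogate distributions. The main contribution is to show that, for the classes treated below, these difficulties leave the required study size the same as with known normal errors and known surrogate distributions.

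## 2 Methods

### 2.1 Notation and Meta-Analytic Setting

Write $Y$ for the outcome, with larger values preferred, $S\in[0,1]$ for the surrogate, and $g\in\{0,1\}$ for the arm. Completed study $k\le K$ supplies $(S_{igk},Y_{igk})$, $i=1,\dots,n$, in each arm. If the sizes differ, $n$ is the smallest one.

Let $\xi_k$ be the random pair of joint laws of $(S,Y)$ in the two arms of study $k$. It determines the surrogate distributions $P_{kg}$ and the conditional mean functions
$$F_{kg}(s)=E(Y_{igk}\mid S_{igk}=s,\xi_k),\qquad F_k=(F_{k0},F_{k1}).$$
Study $K+1$ supplies only $N_g$ surrogate values from a fixed unknown distribution $Q_g$ in arm $g$, with empirical distribution $\widehat Q_g$. Its functions $F_{K+1}$ are a further draw from the law of $F_k$. Writing $Q\phi=\int\phi\,dQ$, put
$$\Delta_k=Q_1F_{k1}-Q_0F_{k0},\qquad p_0=P(\Delta_{K+1}<0).$$
Thus $\Delta_{K+1}$ is the treatment effect in the new study and $p_0$ is the resilience probability. For $k\le K$, $\Delta_k$ is the effect that the functions of study $k$ would produce in the new population. We drop $k$ for a generic study and set
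$$M=\min(K,N_0,N_1),\qquad L=\log(2nK/M).$$
All limits are taken as $M\to\infty$. The normalization in the theorem of Hsiao and Parast is of order $\sqrt M$.

### 2.2 Proposed Method

#### 2.2.1 Normally Distributed Effects

If $\Delta$ is normal, only two moments are needed. Pooling the studies, regress $Y_{1gk}$ on $S_{1gk}$, and regress $Y_{1gk}Y_{2g'k}$ on $(S_{1gk},S_{2g'k})$. Use separate linear least squares fits on intervals and squares of side $1/\lceil M^{1/3}\rceil$, and call the fits $\widetilde m_g$ and $\widetilde\Gamma_{gg'}$. Define
$$\widetilde\mu=\widehat Q_1\widetilde m_1-\widehat Q_0\widetilde m_0,\qquad
\widetilde\mu_2=\sum_{g,g'}(-1)^{g+g'}(\widehat Q_g\times\widehat Q_{g'})\widetilde\Gamma_{gg'},\qquad
\widetilde p=\Phi\Big(\frac{-\widetilde\mu}{(\widetilde\mu_2-\widetilde\mu^2)^{1/2}}\Big),$$
with $\widetilde p=1/2$ when this is undefined. This combines covariance estimation from within-study products (Yao et al., 2005) with series estimation of a linear functional (Newey, 1997).

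#### 2.2.2 Block Estimates within a Study

Without normality, we first extract several independent estimates of $\Delta_k$ from study $k$. The constants $A$ and $q$ below come from the assumptions in Section 3. Fix $\varepsilon$ with $1/\varepsilon$ a positive integer; $\varepsilon=1$ suffices except in Theorem 3(b). Let
$$r=\lceil\log K\rceil,\qquad m=\min\Big\{\Big\lfloor\frac{\varepsilon^2n}{(1+\varepsilon)(1+5\varepsilon)r}\Big\rfloor,\,M\Big\}.$$
Form $(5+1/\varepsilon)r$ disjoint blocks, each with $m$ *fitting* patients and $m/\varepsilon$ *correction* patients per arm. Let $b$ and $h$ be the smallest integer powers of $2$ that are at least $(\log m)^2/m$ and $(\log M)^2/M$, respectively. Partition $[0,1]$ into *large bins* of length $b$ and into *small bins* of length $h$.

Within a block and arm, cut each large bin into $2q$ equal cells. Call the bin *regular* if each cell holds between $mb/(4qA)$ and $Amb/q$ fitting patients. Let $\widehat F_g$ be their least squares polynomial of degree at most $q-1$ on each regular bin, and zero on other bins.

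Next, take the first patient of arm $g$ from each of the $K'$ studies whose index has parity opposite to $k$. Let $B_I$ count those in the small bin $I$, and put $\widehat w_g=(K'+1)\widehat Q_g(I)/(B_I+1)$ on $I$. The block estimate is
$$X=\sum_g(2g-1)\Big[\widehat Q_g\widehat F_g+\frac{\varepsilon}{m}\sum_{i\ \mathrm{correction}}\widehat w_g(S_{igk})\{Y_{igk}-\widehat F_g(S_{igk})\}\Big].$$
This is augmented weighting (Robins et al., 1994) with cross-fitting (Chernozhukov et al., 2018).

#### 2.2.3 Resilience Probability

The Fourier transform of $\kappa(x)=[\cos x-\cos\{(1+\varepsilon)x\}]/(\pi\varepsilon x^2)$ equals one on $[-1,1]$ and falls linearly to zero at $\pm(1+\varepsilon)$. For $T\ge1$, smooth the indicator $1\{x<0\}$ to
$$\psi(x)=\int_{Tx}^\infty\kappa(y)\,dy.$$
Let $Z$ be a median of the first $4r$ block estimates of study $k$. Let $U_j(z)$ be the average of $\prod_{i\in J}(X_i-z)$ over all sets $J$ of $j$ of the remaining $(1+1/\varepsilon)r$ blocks, with $U_0=1$. We propose
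$$W_k=\sum_{j=0}^{r-1}\frac{\psi^{(j)}(Z)}{j!}U_j(Z),\qquad \widehat p=\frac1K\sum_{k=1}^KW_k.$$
Products of independent estimates are unbiased for powers of their common mean, whatever the error law, so that law is never estimated. Taylor corrections of this kind are used for smooth functionals by Koltchinskii and Li (2023), and $Z$ is a median-of-means estimate (see Devroye et al., 2016). Here the order of the correction grows and $\psi$ approaches a step.

## 3 Properties and Inference

### 3.1 Asymptotic Properties

Fix $A\ge2$, an integer $q\ge1$, and a positive nonincreasing function $\omega$ with $\omega(T)=O(T^{-\alpha})$ for some $\alpha>1$.

**Assumption 1 (Sampling).** The completed studies are i.i.d. Given $\xi_k$, their patients are independent and are identically distributed within arms. The two samples of Study $K+1$ are i.i.d. samples, independent of each other and of the completed studies.

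**Assumption 2 (Overlap).** Each $P_{kg}$ has a density between $1/A$ and $A$. Each $Q_g$ has a density at most $A$.

**Assumption 3 (Functional Class).** We have $\mathrm{Var}(Y\mid S,\xi)\le A$, each $F_g^{(q-1)}$ is Lipschitz, and $R=1+\max_g\max_{0\le j\le q}\|F_g^{(j)}\|_\infty$ satisfies $E\exp(R^2/A)\le A$.

**Assumption 4 (Effect Distribution).** (i) $\Delta$ has a density $f$ with $f(x)E(R^2\mid\Delta=x)\le A$. (ii) For each $T\ge1$, the distribution function $H$ of $\Delta$ is uniformly within $\omega(T)$ of a bounded function whose Fourier transform is supported in $(-T,T)$.

**Assumption 5 (Surrogate Distributions).** Either (i) $P_{kg}=P_g$ is nonrandom and $n\ge(\log K)^{5/3}$, or (ii) $n\ge M^{1/(2q)}(\log K)^4$.

In case (ii), $P_{kg}$ may vary between studies and depend on $F_k$. By classical approximation theory, $\omega(T)$ can be taken of order $T^{-\alpha}$ when $H$ is Hölder smooth of order $\alpha$. It can be taken exponentially small when $H$ extends to a bounded analytic function on a strip, as it does for normal mixtures with variances bounded below.

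A Gaussian process with $R<\infty$ and $\tau^2=\mathrm{Var}(\Delta)>0$ meets the tail condition in Assumption 3 for large $A$, by Fernique's theorem. It also meets Assumption 4(i), because $F-\theta\Delta$ is independent of $\Delta$ when $\theta_g(s)=\mathrm{Cov}\{F_g(s),\Delta\}/\tau^2$. The cubic spline and radial basis function model of Hsiao and Parast is of this form, with $q=3$.

**Theorem 1 (Asymptotic Properties of $\widetilde p$ and $\widehat p$).** *Let Assumptions 1–3 hold.*

*(a) Suppose $q\ge2$, $n\ge2$, $(P_{k0},P_{k1})$ is independent of $F_k$, and $\Delta$ is normal with positive variance. If $M/K$ and each $M/N_g$ converge, then $\sqrt M(\widetilde p-p_0)\xrightarrow{d}N(0,\widetilde\sigma^2)$, with $\widetilde\sigma^2$ given in Appendix A.*

*(b) Suppose instead that Assumptions 4 and 5 hold. There is $c>0$, depending only on $(A,q,\varepsilon)$, with the following property. Take $T=\min\{c\sqrt{nL},\sqrt M/\log M\}$. If*
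$$\sqrt M\,\omega\big(c\sqrt{nL}\big)\to0,\tag{1}$$
*then, uniformly over the laws satisfying the assumptions,*
$$\widehat p-p_0=\frac1K\sum_{k=1}^K\big(1\{\Delta_k<0\}-p_0\big)+\sum_g(\widehat Q_g-Q_g)\gamma_{g,T}+o_P(M^{-1/2}),\tag{2}$$
*where the functions $\gamma_{g,T}(s)=(2g-1)E\{\psi'(\Delta)F_g(s)\}$ are uniformly bounded.*

*In particular, fix a law for which $\gamma_g(s,x)=f(x)E\{F_g(s)\mid\Delta=x\}$ is continuous at $x=0$ for each $s$. If $M/K$ and each $M/N_g$ converge, then*
$$\sqrt M(\widehat p-p_0)\xrightarrow{d}N(0,\sigma^2),\qquad
\sigma^2=\lim M\Big[\frac{p_0(1-p_0)}K+\sum_g\frac{\mathrm{Var}_{Q_g}\{\gamma_g(S,0)\}}{N_g}\Big].$$

The proof is in Appendix A. Part (a) keeps the bounded study sizes of Hsiao and Parast. It drops their basis, kernel family, normal errors, independence of $F_{k0}$ and $F_{k1}$, and bound on $N_g/K$. Part (b) drops normality as well. The first term in (2) is the error one would incur with every $\Delta_k$ observed exactly, and the choice of $T$ does not use $\omega$.

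### 3.2 Required Study Size

We next show that (1) is necessary up to the constant inside $\omega$. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–4, and $\mathcal P_c$ its subclass with nonrandom $P_g$.

Call an estimator $\check p$ *valid* over a class if, along every sequence of laws in the class, $\sqrt M(\check p-p_0)$ is tight and all its limit laws are centered normal, possibly degenerate. By Lindeberg's theorem, (2) implies validity. A *Gaussian model* is a law with $F$ a Gaussian process, $\mathrm{Var}(\Delta)>0$, nonrandom $P_g$, and independent normal errors of fixed positive variance in each arm.

**Theorem 2 (Necessity).** *Suppose $\omega$ decays at most exponentially, and some Gaussian model satisfies Assumptions 1–4 with $A/2$ and $\omega/2$ in place of $A$ and $\omega$. There is $C_1<\infty$ such that, unless $\sqrt M\,\omega(C_1\sqrt{nL})\to0$, no estimator is valid over $\mathcal P_c$. This remains true if the errors are known to be normal and their variances, $P_g$ and $Q_g$ are known.*

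For the two main smoothness classes we can say more.

**Theorem 3 (Minimax Rate and Exact Threshold).** *Let $A$ be sufficiently large.*

*(a) Let $\omega(T)=AT^{-\alpha}$ with $\alpha>1$. If $n\ge(\log K)^{5/3}$, then*
$$\inf_{\check p}\sup_{\mathcal P_c}E|\check p-p_0|\asymp M^{-1/2}+(n\log K)^{-\alpha/2}.$$
*Under Assumption 5(ii), the same rate holds over $\mathcal P$.*

*(b) Let $\omega(T)=Ae^{-aT}$ with $a>0$, and let $K=O(M)$. Restrict $\mathcal P_c$ to laws with $\mathrm{Var}(Y\mid S,\xi)\le v^2$ and with given $P_g,Q_g$ for which $w_g=dQ_g/dP_g$ has $q$ bounded derivatives. Put*
$$V=v^2\sum_gP_gw_g^2,\qquad n_*=\frac{V}{4a^2}\,\frac{(\log K)^2}{\log\log K}.$$
*Fix $\delta\in(0,1)$. If $n\ge(1+\delta)n_*$, a suitably tuned $\widehat p$ satisfies (2) uniformly. If $n\le(1-\delta)n_*$, no estimator has error $O_P(K^{-1/2})$ uniformly.*

Both theorems are proved in Appendix B. Table 1 collects the thresholds. When $\alpha<2q$, the condition in its last row implies Assumption 5(ii), so that row also holds with study-specific surrogate distributions.

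| Distribution of $\Delta$ | Attainable when | Impossible when |
|---|---|---|
| Normal (with $q\ge2$) | $n\ge2$ | $n=1$ |
| Analytic, as in Theorem 3(b) | $n\ge(1+\delta)n_*$ | $n\le(1-\delta)n_*$ |
| $\omega(T)=AT^{-\alpha}$ | $n\log K/K^{1/\alpha}\to\infty$ | otherwise |

*Table 1: Patients per arm needed for a centered normal limit at rate $\sqrt K$, when $K=O(M)$ and $P_{kg}=P_g$.*

To see that $n=1$ fails in the first row, let $F_0\equiv0$, let $F_1$ be a constant with law $N(1,\tau^2)$, and let the treated errors be $N(0,1-\tau^2)$. The law of the data does not depend on $\tau\in(0,1)$, whereas $p_0=\Phi(-1/\tau)$.

### 3.3 Uncertainty Quantification

Confidence intervals do not require an estimate of $\gamma_g$. Divide the completed studies, and each arm of the new study, into a fixed number $B\ge2$ of equal batches, and compute the estimator in each. The $B$ estimates are i.i.d. If Theorem 1 applies at the batch sizes with positive limiting variance, their $t$-statistic converges to $t_{B-1}$ by continuous mapping. The usual $t$-interval then has asymptotically correct coverage, as in Ibragimov and Müller (2010).

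## 4 Discussion

The parts of the Gaussian process model play different roles. Under overlap, the parametric mean, kernel and error law can be removed while the study sizes stay bounded. Normality of the effect can be replaced by smoothness only if the studies grow, and Table 1 says how fast.

Our results have limitations. They concern new estimators, and they use overlap, random sampling within studies and some differentiability, which a correct parametric model can do without. The thresholds are asymptotic, the tuning uses the bound $A$, and we have not evaluated finite-sample performance. We do not claim that Assumption 5(ii) is necessary when $\alpha\ge2q$. Finally, when $P_{kg}$ and $F_k$ are dependent, $p_0$ still averages over the marginal law of $F$. A probability that conditions on the new surrogate distribution would be a different target.

## Appendix A

*Proof of Theorem 1(b).* We (1) record bounds on $\psi$, (2) bound the bias and variance of a block estimate, (3) analyze $W_k$ given the study, (4) average over studies, and (5) choose $T$. Unlabeled constants depend only on $(A,q,\varepsilon)$, and $M$ is large. Assumption 5 gives $m\to\infty$. Hence $b\to0$, $h\le b$, and each large bin is a union of small bins.

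*Step 1: The smoothed indicator.* Put $T_1=(1+2\varepsilon)T$. The Fourier transform of $\kappa^{(j-1)}$ is continuous and supported in $[-2,2]$. Its supremum and the total variation of its derivative are at most $Cj^2(1+\varepsilon)^j\le C(1+2\varepsilon)^j$. Two integrations by parts give, for all $j\ge1$,
$$|\psi^{(j)}(x)|\le\frac{CT_1^j}{1+T^2x^2},\qquad |\psi(x)-1\{x<0\}|\le\frac C{1+T|x|}.\tag{A.1}$$
We also have
$$|\psi(x+y)-\psi(x)-\psi'(x)y|\le\frac{CT^2y^2}{1+T^2x^2}.\tag{A.2}$$
If $|y|\le|x|/2$ or $T|x|\le1$, this is Taylor's theorem. Otherwise the left side is at most $C+C|y|/|x|\le Cy^2/x^2$, which suffices.

Convolution with $T\kappa(T\cdot)$ reproduces the approximant in Assumption 4(ii), and $E\psi(\Delta)=\int\kappa(y)H(y/T)\,dy$. Together with Assumption 4(i), this gives
$$|E\psi(\Delta)-p_0|\le C\omega(T),\qquad E\frac{R^2}{1+T^2\Delta^2}\le\frac CT.\tag{A.3}$$

*Step 2: One block.* Consider the studies of one parity. Let $\mathcal D$ consist of the other studies and Study $K+1$. Write $\bar P_g=EP_{kg}$. Let $\mathcal A$ be the event that, in both arms and all small bins,
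$$|\widehat Q_g(I)-Q_g(I)|+|B_I/K'-\bar P_g(I)|\le h(\log M)^{-1/4}.$$
Since $Mh\ge(\log M)^2$, Bernstein's inequality gives $P(\mathcal A^c)\le C/M$. We work on $\mathcal A$, conditionally on $(\mathcal D,\xi_k)$, and suppress $k$ and $g$. Then $\widehat w\le C$, and the signed measure $\nu=\widehat wP-\widehat Q$ has total variation at most $Cb$ on each large bin.

By Chernoff's bound, all large bins are regular except with probability $O(m^{-j})$, for every fixed $j$. On a regular bin, Lagrange interpolation at points from $q$ alternate cells shows that
$$\sum_i\pi(S_i)^2\ge c'mb\sup\pi^2$$
for every polynomial $\pi$ of degree below $q$. Consequently $\widehat F=\sum_il_iY_i$, where $l_i$ is a polynomial on the bin of $S_i$, vanishes elsewhere, and satisfies $|l_i|\le C/(mb)$. On irregular bins $l_i=0$.

Let $F^\circ=\sum_il_iF(S_i)$ be the noise-free fit. On a regular bin it reproduces polynomials and $\sum_i|l_i|\le C$. Comparison with a Taylor polynomial gives $|F-F^\circ|\le CRb^q$ there. By Markov's inequality for polynomials, $F-F^\circ$ is $CR$-Lipschitz within every large bin. Hence $D=E(F-F^\circ\mid\xi)$ satisfies $|D|\le CRb^q$ and is $CR$-Lipschitz within large bins.

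The conditional mean of $X$ is $\Delta+\eta$, where
$$\eta=\sum_g(2g-1)(\widehat Q_g-Q_g)F_g+e,\qquad e=\sum_g(2g-1)\nu_gD_g.$$
We claim that, for a deterministic $\beta=o(M^{-1/2})$,
$$E(1_{\mathcal A}e^2\mid\xi)\le C\beta^2R^2,\qquad\text{and hence}\qquad E(1_{\mathcal A}\eta^2\mid\xi)\le CR^2/M.\tag{A.4}$$

Under Assumption 5(ii), take $\beta=b^q$. This is $o(M^{-1/2})$, because either $m=M$ or $b\le CM^{-1/(2q)}/\log K$.

Under Assumption 5(i), put $y_I=(K'+1)P(I)$ and $\Lambda_I=y_I/(B_I+1)-1$. With $D_I$ the $P$-average of $D$ on $I$,
$$\nu D=\sum_I\widehat Q(I)D_I\Lambda_I+O(Rh).$$
For the binomial count $B_I$ we have $|E\Lambda_I|\le\exp(-y_I)$ and $E\prod_{i=1}^j(B_I+i)^{-1}\le y_I^{-j}$. The inequality
$$\frac1{(B+1)^2}\le\frac1{(B+1)(B+2)}+\frac3{(B+1)(B+2)(B+3)}$$
then gives $E\Lambda_I^2\le5/y_I\le C/(Mh)$.

Decreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Condition on $\xi$ and on a value of $\widehat Q$ with all $\widehat Q(I)\le Ch$. Separating positive and negative coefficients, the sum over $I$ has variance at most
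$$2\sum_I\widehat Q(I)^2D_I^2\,E\Lambda_I^2\le CR^2b^2/M.$$
Its squared mean obeys the same bound. So (A.4) holds with $\beta=bM^{-1/2}+h$.

The conditional variance of each arm's contribution to $X$ is a sum of three terms.

1. The correction patients contribute at most $(\varepsilon/m)\int\widehat w^2\{\mathrm{Var}(Y\mid S=s,\xi)+E(F-\widehat F)^2(s)\}\,dP(s)$, where $E(F-\widehat F)^2\le C/(mb)+CR^2b^2$.
2. The errors of the fitting patients contribute at most $A\,E\sum_i(\nu l_i)^2\le C/m$.
3. The fitting surrogates contribute $\mathrm{Var}\{\nu(F-F^\circ)\}$. Resampling one of them affects at most two bins. It changes $\nu(F-F^\circ)$ by at most $CRb^2$ if all bins are regular before and after, and by at most $CR$ otherwise. The Efron–Stein inequality bounds this term by $CmR^2b^4$.

With $\zeta=mb^2\ge b$, there is therefore a constant $V_0\le C$ such that
$$\mathrm{Var}(X\mid\mathcal D,\xi)\le\rho^2:=(\varepsilon/m)(V_0+CR^2\zeta^2).\tag{A.5}$$

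*Step 3: One study.* Given $(\mathcal D,\xi)$, the block estimates are i.i.d. with mean $x=\Delta+\eta$ and variance at most $\rho^2$. Put $u=\varepsilon T_1^2\rho^2/r$. We show that, conditionally,
$$|EW-\psi(x)|\le C(Cu/r)^{r/2},\qquad E\{W-\psi(x)\}^2\le\frac{C\exp(u)}{1+T^2x^2}+C(Cu/r)^r.\tag{A.6}$$

If $|Z-x|>y$, then at least $2r$ of the first $4r$ estimates differ from $x$ by more than $y$. Chebyshev's inequality and a union bound give $P(|Z-x|>y)\le(2\rho/y)^{4r}$. Thus $E|Z-x|^j\le2(2\rho)^j$ for $j\le2r$.

Let $\Pi$ be the Taylor polynomial of $\psi$ at $Z$, of degree $r-1$. The identity $U_j(Z)=\sum_l\binom jl(x-Z)^{j-l}U_l(x)$ gives
$$W=\sum_{l<r}\Pi^{(l)}(x)\,U_l(x)/l!.$$
For $1\le l<r$, the $U_l(x)$ are centered, mutually orthogonal and independent of $Z$. They satisfy
$$EU_l(x)^2\le\rho^{2l}\Big/\binom{r+r/\varepsilon}{l}\le l!\,(\varepsilon\rho^2/r)^l.$$
It follows that
$$E(W\mid Z)=\Pi(x),\qquad \mathrm{Var}(W\mid Z)\le\sum_{l=1}^{r-1}\Pi^{(l)}(x)^2\frac{(\varepsilon\rho^2/r)^l}{l!}.$$
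With $\psi$ in place of $\Pi$, the last sum is at most $C\exp(u)/(1+T^2x^2)$, by (A.1). Moreover, $|\Pi^{(l)}(x)-\psi^{(l)}(x)|\le CT_1^r|Z-x|^{r-l}/(r-l)!$. Therefore
$$\sum_{l=0}^{r-1}E\{\Pi^{(l)}(x)-\psi^{(l)}(x)\}^2\frac{(\varepsilon\rho^2/r)^l}{l!}
\le Cu^r\sum_{l=0}^{r-1}\frac{(4r/\varepsilon)^{r-l}}{(r-l)!^2\,l!}
\le Cu^r\exp(4r/\varepsilon)\frac{2^r}{r!}.$$
The right side is at most $C(Cu/r)^r$. The term $l=0$ controls the bias, and (A.6) follows.

*Step 4: Averaging over studies.* Suppose $1\le T\le\sqrt M$ and $T^2\le c_0nr$, where $c_0$ is a small constant. Write $u=\lambda(V_0+CR^2\zeta^2)$, where
$$\lambda=\frac{\varepsilon^2T_1^2}{mr}\le\exp(10\varepsilon)\frac{T^2}n+\frac9r.$$
We have $\lambda\zeta^2\to0$. If $m=M$, this holds because $\lambda\le9/r$. Otherwise $m\ge c'r^{2/3}$ and $\zeta\le4(\log m)^4/m$, so $r\zeta^2\to0$.

Assumption 3 gives $\|R^2\|_{L^r}\le Cr$. Hence, for small $c_0$,
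$$E(Cu/r)^r\le K^{-4},\qquad\|\exp(u)\|_{L^{1+1/\varepsilon}}\le C\exp(\lambda V_0).$$
Since $1+T^2\Delta^2\le2(1+T^2x^2)(1+T^2\eta^2)$, (A.3) and (A.4) yield $E\{1_{\mathcal A}/(1+T^2x^2)\}\le C/T$. Using also (A.1) and (A.2),
$$E1_{\mathcal A}|\psi(x)-\psi(\Delta)-\psi'(\Delta)\eta|\le\frac{CT}M,\qquad
E1_{\mathcal A}|\psi'(\Delta)\eta|\le\frac C{\sqrt M},\qquad
E1_{\mathcal A}|\psi'(\Delta)e|\le C\beta.\tag{A.7}$$
As $\psi$ is bounded, (A.1) and (A.7) imply $E1_{\mathcal A}[\psi(x)-1\{\Delta<0\}]^2\le C/T$. Hölder's inequality in (A.6) now gives
$$E1_{\mathcal A}[W-1\{\Delta<0\}]^2\le CT^{-1/(1+\varepsilon)}\exp(\lambda V_0).\tag{A.8}$$

Given $\mathcal D$, the variables $W_k-1\{\Delta_k<0\}$ of one parity are i.i.d. By (A.3), (A.6) and (A.7), their conditional mean is $\sum_g(\widehat Q_g-Q_g)\gamma_{g,T}$, up to an error whose $L^1$ norm on $\mathcal A$ is at most $C\{\omega(T)+T/M+\beta\}$. Their conditional variance is controlled by (A.8).

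Combine the two parities, and let $\mathrm{Rem}$ be the remainder in (2). On an event $\mathcal A'$ of probability at least $1-C/M$,
$$E1_{\mathcal A'}|\mathrm{Rem}|\le C\Big[\omega(T)+\frac TM+\beta+\Big\{\frac{\exp(e^{10\varepsilon}V_0T^2/n)}{K\,T^{1/(1+\varepsilon)}}\Big\}^{1/2}\Big].\tag{A.9}$$
The bound $|\gamma_{g,T}|\le C$ follows from (A.1) and (A.3).

*Step 5: Choice of $T$.* The $T$ of the theorem tends to infinity and satisfies $T^2\le c_0nr$ for small $c$. Indeed, $L\le2r$ if $n\le K$, and $T^2\le n$ if $n>K$. The first three terms of (A.9) are $o(M^{-1/2})$, by (1) and $\alpha>1$.

The last term, multiplied by $\sqrt M$, is at most $CT^{-1/4}$ if $T^2\le n$. Otherwise it is at most
$$C(M/K)^{1/2}n^{-1/8}\exp(Cc^2L)\le C\exp\{(Cc^2-1/8)L\}.$$
For small $c$, both bounds tend to zero. This proves (2).

Finally, $\gamma_{g,T}(s)=-(2g-1)\int\kappa(y)\gamma_g(s,y/T)\,dy$. Under the continuity condition, this converges boundedly to $-(2g-1)\gamma_g(s,0)$. The central limit theorem for the three independent averages in (2) completes the proof. ∎

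*Proof of Theorem 1(a).* Each regression in Section 2.2.1 uses i.i.d. pairs $(S_k',Y_k')$, with $S_k'\in[0,1]^d$ and $d\le2$. The law $P'$ of $S_k'$ has a density bounded above and below. The surrogates are independent of $F_k$, so the regression function $\phi$ is $EF_g(s)$ or $E\{F_g(s)F_{g'}(t)\}$. It has a Lipschitz gradient, and the conditional variance is bounded.

Let $Q'$ be the relevant $Q_g$ or $Q_g\times Q_{g'}$, let $\widehat Q'$ be its empirical version, and put $w=dQ'/dP'$. The fitted integral is $K^{-1}\sum_k\widetilde w(S_k')Y_k'$, where $\widetilde w$ is the piecewise linear function such that
$$K^{-1}\sum_k\widetilde w(S_k')\pi(S_k')=\widehat Q'\pi\quad\text{for all piecewise linear }\pi.$$

Let $\ell$ be the side of a cell. By Bernstein's inequality, empirical and population cell moments, in rescaled coordinates, differ by $o_P(\ell^d)$ uniformly over cells. For $\widehat Q'$ we use here that these moments are products of one-dimensional moments. The population Gram matrices, divided by $\ell^d$, are uniformly well conditioned. Hence $\widetilde w$ is uniformly within $o_P(1)$ of the $L^2(P')$ projection of $w$ onto the piecewise linear functions. That projection is bounded and converges to $w$ in $L^2(P')$.

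It follows that $K^{-1}\sum_k(\widetilde w-w)(S_k')\{Y_k'-\phi(S_k')\}$ has conditional mean zero and conditional variance $o_P(1/K)$. Also, $\phi$ is within $C\ell^2=o(M^{-1/2})$ of a piecewise linear function. The fitted integral minus $Q'\phi$ therefore equals
$$\frac1K\sum_kw(S_k')\{Y_k'-\phi(S_k')\}+(\widehat Q'-Q')\phi+o_P(M^{-1/2}).$$
When $d=2$, the second term equals its linearization in $(\widehat Q_g,\widehat Q_{g'})$ plus the average over $F$ of $(\widehat Q_g-Q_g)F_g\cdot(\widehat Q_{g'}-Q_{g'})F_{g'}$. This average is $O_P(1/M)$.

Thus $\sqrt M(\widetilde\mu-E\Delta,\ \widetilde\mu_2-E\Delta^2)$ has a centered normal limit, whose covariance $\Sigma$ is the limiting covariance of these linear terms. The delta method gives the result with $\widetilde\sigma^2=\nabla'\Sigma\nabla$, where $\nabla$ is the gradient of $\Phi\{-x/(y-x^2)^{1/2}\}$ at $(E\Delta,E\Delta^2)$. ∎

## Appendix B

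### Two Nearly Indistinguishable Laws

We use an oscillating perturbation, as is usual in deconvolution (Carroll and Hall, 1988; Fan, 1991). Constants may now also depend on $\omega$ and on a reference Gaussian model as in Theorem 2. Let $f_0$ be its normal density for $\Delta$, with variance $\tau^2$. For $T\ge1$, put
$$G(x)=\exp(-x^2/\tau^2)\,\frac1\varepsilon\int_1^{1+\varepsilon}\cos(Tyx)\,dy.$$
Reweight the law of $F$ by $1+tG'(\Delta)/f_0(\Delta)$, where
$$0<t\le c\,\omega\{(1+2\varepsilon)T\}.\tag{B.1}$$
Since $|G'|\le CTf_0$ and $T\omega(T)$ is bounded, the weight lies in $[0,2]$ for small $c$. So Assumptions 1–3 and 4(i) still hold. The distribution function becomes $H+tG$, and $p_0$ increases by $t$.

We check Assumption 4(ii) at frequency $T'$. If $T'\le(1+2\varepsilon)T$, approximate $tG$ by zero, with error at most $t\le\omega(T')/2$. For larger $T'$, truncate the Fourier transform of $tG$. The error is at most $Ct\exp(-c'T'^2)\le\omega(T')/2$, because $\omega$ decays at most exponentially. Both laws therefore belong to $\mathcal P_c$.

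To compare them, reveal the surrogates and $F-\theta\Delta$. These have the same law, independent of $\Delta$, in both models. Given them, a sufficient statistic for one study is $\Delta$ plus normal noise with precision
$$\Omega=\sum_{g,i}\theta_g(S_{ig})^2/v_g^2\le Cn,$$
where $v_g^2$ is the error variance. Reducing the noise variance to any $z^2\le\min(1/\Omega,\tau^2/2)$ can only increase the chi-square divergence.

Let $\varphi_z$ be the $N(0,z^2)$ density and $\vartheta=\tau^2/(\tau^2+2z^2)\ge1/2$. A Gaussian integral gives
$$G*\varphi_z(x)=\sqrt\vartheta\exp(-\vartheta x^2/\tau^2)\,G_z(\vartheta x),\qquad
G_z(x)=\frac1\varepsilon\int_1^{1+\varepsilon}\cos(Tyx)\exp(-\vartheta T^2y^2z^2/2)\,dy.$$
By Plancherel's theorem, $\int(G_z^2+G_z'^2)\le CT\exp(-\vartheta T^2z^2)$. The ratio $(1+x^2)\exp(-x^2/\tau^2)/(f_0*\varphi_z)(x)$ is bounded. So the conditional divergence is at most
$$t^2\int\frac{\{(G*\varphi_z)'\}^2}{f_0*\varphi_z}\le Ct^2T\exp(-\vartheta T^2z^2).\tag{B.2}$$
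Taking $z^2$ to be a small multiple of $1/n$, the divergence for one study satisfies
$$\chi^2\le Ct^2T\exp(-c_2T^2/n).\tag{B.3}$$

The new-study data have the same law in both models. If $K\chi^2\to0$, the total variation distance between the full data laws tends to zero. If $K\chi^2$ is bounded, Le Cam's two-point inequality gives minimax absolute risk at least a constant times $t$.

### Proof of Theorem 2

Take $\varepsilon=1$. Along a subsequence, $\omega(C_1\sqrt{nL})\ge\delta M^{-1/2}$ for some $\delta>0$. Since $\omega$ is positive, we can choose $T\to\infty$ with $3T\ge C_1\sqrt{nL}$ and $\omega(3T)\ge\delta M^{-1/2}$. Then $t=c\delta M^{-1/2}$ satisfies (B.1).

Put $y=T^2/n\ge C_1^2L/9$. We have $y\to\infty$, because a bound on $y$ would bound $n$ and then $T$. For large $C_1$, (B.3) gives
$$K\chi^2\le Cy\exp(L-c_2y)\le Cy\exp(-c_2y/2)\to0.$$
For any estimator, the limit laws of $\sqrt M(\check p-p_0)$ under the two sequences of models therefore differ by the shift $c\delta$. They cannot both be centered. ∎

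### Proof of Theorem 3

*Part (a), upper bound.* Take $\varepsilon=1$ and $T=\min\{c\sqrt{n\log K},\sqrt M\}$ with $c$ small, and truncate $\widehat p$ to $[0,1]$. The linear terms in (2), the complement of $\mathcal A'$, and the first three terms of (A.9) all contribute at most the stated rate. For the last term there are three cases.

- If $T^2\le n$, it is $O(K^{-1/2})$.
- If $T^2>n\ge K^{1/(2\alpha)}$, it is at most $K^{-1/2-1/(16\alpha)+Cc^2}\le K^{-1/2}$.
- If $n<K^{1/(2\alpha)}$, it is at most $K^{-1/3}\le C(n\log K)^{-\alpha/2}$.

*Part (a), lower bound.* Use the reference model $F_g(s)=s+gU$, with $U$ and the errors standard normal and all surrogates uniform. It has the required slack for large $A$.

Taking $T=1$ and $t=cK^{-1/2}$ in (B.3) gives the term $K^{-1/2}$. Taking $T^2=Cn\log(2nK)$ and $t=cT^{-\alpha}$ gives $\{n\log(2nK)\}^{-\alpha/2}$. This has the required order when $n\le K$, and for $n>K$ the term $(n\log K)^{-\alpha/2}$ is dominated by $K^{-1/2}$.

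Finally, change the density of one $Q_g$ to $1+N_g^{-1/2}(s-1/2)$. The law stays in the class and the divergence of the data is bounded, while $p_0$ changes by order $N_g^{-1/2}$.

*Part (b), upper bound.* By discarding patients, take $n=\lceil(1+\delta)n_*\rceil$. Then Assumption 5(i) holds and $h/b\to0$.

On $\mathcal A$ we have $\widehat w=Q(I)/P(I)+o(1)$ and $\nu(I)=o(h)$, uniformly over small bins. Jensen's inequality gives $P\widehat w^2\le Pw^2+o(1)$. Each $l_i$ varies by at most $Ch/(mb^2)$ on a small bin, so $\nu l_i=o(1/m)$ uniformly. The three variance terms in Step 2 now give (A.5) with $V_0=V+o(1)$.

Take $T=(1+\varepsilon)\log K/(2a)$, which meets the conditions of Step 4. The first three terms in (A.9) are $o(K^{-1/2})$. The square of the last term, multiplied by $K$, is $(\log K)^{x+o(1)}$, where
$$x=\frac{e^{10\varepsilon}(1+\varepsilon)^2}{1+\delta}-\frac1{1+\varepsilon}.$$
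This exponent is negative for small $\varepsilon$, which proves (2).

*Part (b), lower bound.* It suffices to take $n=\lfloor(1-\delta)n_*\rfloor$. Use the reference model with $N(0,v^2)$ errors and
$$F_g=\theta_gU,\qquad U\sim N(0,1),\qquad\theta_g=\frac{(2g-1)w_g}{P_0w_0^2+P_1w_1^2}.$$
Then $\Delta=U$ and $E\Omega=n/V$. By Hoeffding's inequality, $1/\Omega\ge(1-\varepsilon)V/n$ except with probability $\exp(-c'n)$. Averaging (B.2) over the surrogates, and using $\vartheta\to1$, gives
$$\chi^2\le Ct^2T\big[\exp\{-(1-2\varepsilon)VT^2/n\}+\exp(-c'n)\big].$$

Take $T=(1-\varepsilon)\log K/\{2a(1+2\varepsilon)\}$. For $\varepsilon$ small relative to $\delta$, there is $\delta'>0$ with $(1-2\varepsilon)VT^2/n\ge(1+\delta')\log\log K$. Hence $\chi^2/t^2\to0$, uniformly in $t$.

Condition (B.1) allows every $t\le cK^{-(1-\varepsilon)/2}$. We may therefore let $\sqrt K\,t\to\infty$ so slowly that $K\chi^2\to0$. Under one of the two laws, any estimator then errs by at least $t/2$ with probability at least $1/2-o(1)$. ∎
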